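# Active Learning Without Repeated Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Class noise is cheap for an active learner that may ask the same question many times, since majority votes remove it at a logarithmic cost. Kääriäinen left open what can be done when each example is labeled only once. We show that the cost can then be exponential, even for uniform random noise. For every small $\epsilon$ we construct a finite class and a known distribution, both depending on $\epsilon$, for which $O(\log^4(1/\epsilon))$ noise-free labels and $\tilde O(\epsilon^{-3})$ unlabeled examples give accuracy $\epsilon$. If each label is flipped with probability $1/4$, then $\Omega(1/\epsilon)$ labels are needed unless the unlabeled pool has size $(1/\epsilon)^{\Omega(\log(1/\epsilon))}$. This is within a logarithmic factor of passive learning.

We also determine the worst-case cost in terms of the VC dimension $d$, up to logarithms. Suppose the marginal distribution is known, the noise bound and confidence are constant, and a constant factor in accuracy may be lost. Then $n$ noise-free labels can be replaced by $\tilde O(nd)$ noisy ones, using a polynomially larger pool. For $d$ at least a suitable multiple of $\log n$, the factor $d$ is necessary even with a pool of size $2^{2^{\Omega(d)}}$. For uniform noise of known rate, a doubly exponential pool makes $O(n^2)$ labels sufficient for every class, and the exponent 2 is optimal.

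## 1 Introduction

A pool-based active learner receives a large unlabeled sample and pays only for the labels it chooses to read. When the labels are noise-free, this can reduce the number of labels exponentially. It is natural to expect such savings to survive random class noise, which in passive learning has only a mild effect on the sample size [2].

Kääriäinen [1] confirmed this for teachers that answer repeated queries with independent noise. Any learner that needs $n$ noise-free labels can be run on majority votes, at a total cost of $O(n\log n)$ noisy labels and no extra unlabeled data. Sakakibara [3] had used a similar strategy in query learning. Kääriäinen doubted that repetition is realistic, and left open how to deal efficiently with nonrepeatable queries. In his framework, efficiency means both few labels and a pool of reasonable size.

Later work offers three ways to avoid repetition. First, algorithms based on active statistical queries tolerate uniform noise directly [5], but this covers only algorithms of a special form. Second, one can query different examples that the hypothesis class cannot tell apart. Hanneke and Yang [4] adapt Kääriäinen's technique in this way, assuming an unlimited pool. Third, one can use splitting or multiplicative weights [6–10], at the price of a factor that grows with the complexity of the class. To our knowledge, it was not known whether a general transformation could avoid all three drawbacks.

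The main contribution of this paper is to show that no such transformation exists, and that the loss can be exponential (Theorem 4). For every small $\epsilon$ and every integer $w\ge1$, we give a finite class and a known distribution with the following properties.

- Without noise, $O(w\log^3(1/\epsilon))$ labels and a pool of size $\tilde O(w/\epsilon^3)$ suffice.
- With uniform noise of rate $1/4$ and no repetition, every successful learner needs $\Omega(1/\epsilon)$ labels or a pool of size $(1/\epsilon)^{\Omega(w)}$.
- With the same noise, a passive learner needs only $O(\epsilon^{-1}\log(1/\epsilon))$ examples.

Thus uniform noise can destroy essentially all the savings of active learning for every polynomial pool size. The lower bound is information-theoretic, and a version of it holds for every noise rate in $(0,1/4]$.

The hard class has large VC dimension, and this is unavoidable. For a known marginal and a constant noise bound, a class of VC dimension $d$ loses at most a factor $\tilde O(d)$ in labels and a constant factor in accuracy, with a polynomial pool (Theorem 1). That upper bound adapts known techniques. We show that its factor $d$ is necessary, up to logarithms, until the pool becomes doubly exponential in $d$ (Theorem 3).

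Finally, we separate uniform noise from noise whose rate is merely bounded. With a known marginal, a known uniform rate and a doubly exponential pool, $O(n^2)$ labels suffice for every class (Theorem 2). The square is necessary, and the corresponding statement for bounded rate noise is false.

Section 2 defines the model. Section 3 contains the upper bounds and Section 4 the lower bounds, whose proofs can be read independently. Section 5 concludes.

## 2 Learning Model

Let $P_X$ be a distribution on a set of objects, and let $F$ be a class of measurable $\{0,1\}$-valued classifiers. We write $\operatorname{dist}(g,h)=P_X(g\ne h)$. An unknown target $f\in F$ generates the labels.

The *pool* consists of $m$ independent draws $X_1,\dots,X_m$ from $P_X$, called its *elements*. Element $j$ carries the single label $Y_j=f(X_j)\oplus\nu_j$. Given the pool, the noise bits $\nu_j$ are independent, and $\nu_j=1$ with probability $\eta(X_j)$. We distinguish three cases.

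- In the *realizable case*, $\eta\equiv0$.
- Under *bounded rate noise*, $\eta(x)\le\alpha<1/2$ for all $x$. The function $\eta$ is unknown and may depend on $f$.
- Under *uniform noise*, $\eta$ is a known constant, and we put $\alpha=\eta$.

Throughout, $\gamma=1-2\alpha$.

A learner sees the pool, adaptively reads at most $n$ labels, and outputs an arbitrary classifier $h$. It may be randomized, its computation is unrestricted, and it knows $F$, $P_X$ and $\alpha$. We assume $1\le n\le m$. A learner that draws unlabeled examples on demand, up to a fixed limit, is a special case.

The learner is *$(\epsilon,\delta)$-successful* if, for every target and every admissible noise function, $\operatorname{dist}(h,f)\le\epsilon$ with probability at least $1-\delta$. The excess generalization error of $h$ lies between $\gamma\operatorname{dist}(h,f)$ and $\operatorname{dist}(h,f)$.

In the *repeatable* model of [1], each query to an element receives a fresh noise bit. Unless we say otherwise, queries are nonrepeatable. If an object occurs twice in the pool, its two copies still have independent labels. A persistent teacher, which fixes one noisy label per object, can be simulated by reusing the first answer. Our lower bounds therefore hold for persistent noise too.

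## 3 Positive Results

We begin with a standard counting argument. A *$\tau$-cover* is a subset of $F$ that contains a classifier within distance $\tau$ of each member of $F$.

**Lemma 1.** *Suppose some learner is $(\epsilon,1/2)$-successful with $n$ labels in the realizable case. Then $F$ has a $2\epsilon$-cover of size at most $2^{n+1}$.*

*Proof.* Take a finite subset of $F$ with pairwise distances greater than $2\epsilon$. For some fixed pool and random seed, the learner succeeds on at least half of this subset. It then has at most $2^n$ possible outputs, and each is within $\epsilon$ of at most one member. So the subset has at most $2^{n+1}$ members, and a maximal such subset is a cover. ∎

The first part of the next theorem follows the method of Price and Zhou [9]: multiplicative weights, separate treatment of heavy balls, and a final tournament. The second part uses the discretization idea of Hanneke and Yang [4]. We include proofs because these are the bounds that Section 4.1 matches.

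**Theorem 1.** *Let $A$ be $(\epsilon,\delta)$-successful in the realizable case with $n$ labels and a pool of size $m$, where $\delta\le1/4$. Put $\tau=\min\{\epsilon,\delta\gamma^2/(48nm)\}$. Suppose $F$ has a $\tau$-cover $F_0$ of size at most $2^D$, and let $J=\lceil D+\log_2(4/\delta)\rceil$. Under bounded rate noise there exist:*

*(a) a $(10\epsilon/\gamma,\delta)$-successful learner with $O(J(n+\log(J/\delta))/\gamma^2)$ labels and a pool of size $\mathrm{poly}(m,J,1/\epsilon,1/\gamma,1/\delta)$;*

*(b) a $(2\epsilon,2\delta)$-successful learner with $O(n\log(n/\delta)/\gamma^2)$ labels and a pool of size $2^{2^D}\mathrm{poly}(m,1/\gamma,1/\delta)$.*

*Proof.* Fix $f_0\in F_0$ within distance $\tau$ of the target $f$. Both parts use the following observation.

(∗) Suppose $g$ differs from $f$ on at most a $\gamma/4$ fraction of some region. The label of a random element of that region agrees with $g$ with probability at least $(1-\gamma/4)(1+\gamma)/2\ge1/2+\gamma/4$. By Hoeffding's inequality, $g$ agrees with a strict majority of $t$ such labels, except with probability $e^{-t\gamma^2/8}$.

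(a) Run the procedure of Figure 1 with $T=\lceil16nJ/\gamma^2\rceil$.

```
set weight λ(g) = 1 for every g in F0
until J candidates are stored, T query rounds are done, or λ ≡ 0
    if some classifier h has at least half the weight within distance ε
        store h, and set λ(g) = 0 for all g within distance ε of h
    else (query round)
        run A on a fresh pool, answering by the λ-weighted majority
        among the elements A queried, pick x with largest minority weight
        read the label y of x
        multiply λ(g) by 1+γ/2 if g(x) = y, and by 1−γ/2 otherwise
```

**Fig. 1.** Collecting candidates. A round in which $A$ asks nothing leaves the weights unchanged.

Consider a query round, and let $u$ be the minority's fraction of the weight at $x$, with $u=0$ if $A$ asks nothing. For each $g\in F_0$, at least one of the following holds:

- $g$ is within $\epsilon$ of the output of $A$;
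- $A$ fails on target $g$ with this pool and seed;
- $g$ disagrees with one of the majority answers.

The first case covers less than half of the weight, the second at most a quarter in expectation, and the third at most a fraction $nu$. Hence $\mathbb E u\ge1/(4n)$.

Let $Z=\sum_g\lambda(g)/\lambda(f_0)$ while $\lambda(f_0)>0$, and $Z=0$ afterwards. Storing a candidate at least halves $Z$.

Suppose $f$ and $f_0$ agree on the fresh pool of a query round, and put $b=(1-\gamma/2)/(1+\gamma/2)$. If $g(x)\ne f_0(x)$, the ratio $\lambda(g)/\lambda(f_0)$ is multiplied by a factor of expectation at most
$$\frac{1+\gamma}2\,b+\frac{1-\gamma}2\,b^{-1}=\frac{1-3\gamma^2/4}{1-\gamma^2/4}\le1-\frac{\gamma^2}2 .$$
These $g$ carry at least a fraction $u$ of the weight, and the other ratios do not change.

The classifiers $f$ and $f_0$ disagree somewhere on the fresh pool with probability at most $m\tau$, and $Z$ then grows by a factor of at most $3$. So a query round multiplies $Z$ in expectation by at most
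$$1-\frac{\gamma^2}{8n}+3m\tau\le1-\frac{\gamma^2}{16n}.$$

It follows that $Z\,2^j(1-\gamma^2/(16n))^{-t}$ is a nonnegative supermartingale, where $j$ counts the candidates and $t$ the query rounds. It starts at no more than $2^D$. If $\lambda(f_0)$ is still positive at the end, its final value is at least $2^J$. Thus, except with probability $\delta/4$, some candidate $h^*$ is within $\epsilon$ of $f_0$, and hence within $2\epsilon$ of $f$.

As long as two remaining candidates are more than $8\epsilon/\gamma$ apart, read the labels of $\lceil8\gamma^{-2}\ln(4J/\delta)\rceil$ fresh elements on which they disagree. Delete the candidate with more mistakes, breaking ties arbitrarily. By (∗), $h^*$ survives except with probability $\delta/4$. Every survivor is then within $10\epsilon/\gamma$ of $f$, and we output one.

Each label in this last stage costs at most $1/\epsilon$ unlabeled draws in expectation. By Markov's inequality, a polynomial limit on the draws adds at most $\delta/4$ to the failure probability.

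(b) Put two objects in the same *cell* if every member of $F_0$ gives them the same label. There are at most $S=2^{2^D}$ cells. Call a cell bad if its mass is below $\delta/(4mS)$, or if $f\ne f_0$ on more than a $\gamma/4$ fraction of it. The bad cells have total mass at most $\delta/(4m)+4\tau/\gamma\le\delta/(2m)$. So the pool of $A$ avoids them except with probability $\delta/2$.

Answer each query of $A$ by the majority label of $\lceil8\gamma^{-2}\ln(4n/\delta)\rceil$ fresh elements from the same cell. By (∗), all answers agree with $f_0$, except with a further probability $\delta/4$. Each label costs at most $4mS/\delta$ draws in expectation, so the stated limit on the pool costs another $\delta/4$. Finally, $A$ fails on target $f_0$ with probability at most $\delta$. ∎

If $F$ has VC dimension $d$, Haussler's packing bound [11] gives $D=O(d\log(1/\tau))$. For constant $\gamma$ and $\delta$, part (a) then uses $\tilde O(nd)$ labels. If $A$ identifies the target exactly, Lemma 1 gives $D\le n+1$, and part (a) uses $O(n^2)$ labels.

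Under uniform noise, a quadratic bound holds with no assumption on $F$. The true label of a particular element may be impossible to recover. We therefore simulate a different, randomized teacher on which $A$ behaves almost identically. We need the following result of Huber [13].

**Lemma 2 (Huber).** *Let $C>1$ and $\zeta\in(0,1)$ be known. Given a coin with unknown heads probability $p\le(1-\zeta)/C$, one can produce a toss with heads probability exactly $Cp$, using at most $9.5\,C/\zeta$ tosses in expectation.*

For $C\le1$ a single toss suffices.

**Theorem 2.** *Let $F$ be any class. Let $A$ be $(\epsilon,\delta)$-successful in the realizable case with $n$ labels and a pool of size $m$, where $\delta\le1/6$. Under uniform noise there is a $(4\epsilon,6\delta)$-successful learner with $O(n^2/(\delta\gamma)^2)$ labels and a pool of size $2^{O((4m)^{3n}/\delta^2)}/\gamma^2$.*

*Proof.* We may assume that $A$ always queries exactly $n$ distinct elements. Round its output to a nearest member of the cover from Lemma 1. Whenever $A$ succeeds, the rounded output is within $4\epsilon$ of $f$.

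A *transcript* $t$ consists of the $n$ queried positions, the answers $y_1,\dots,y_n$, and the rounded output. There are at most $R=2(4m)^n$ transcripts. Let $W_t(x_1,\dots,x_n)\in[0,1]$ be the probability that $A$ produces $t$ when these objects occupy the positions in $t$ and the answers are those in $t$. The probability is over the rest of the pool and the seed.

For a function $\theta$ with values in $[0,1]$, write $\theta^1=\theta$ and $\theta^0=1-\theta$. If each query $x$ is independently answered 1 with probability $\theta(x)$, then $t$ has probability
$$p_\theta(t)=\mathbb E\Big[W_t(X_1,\dots,X_n)\prod_{i}\theta^{y_i}(X_i)\Big].$$

We claim that there is a partition $\Pi$ into at most $S=2^{R^3/\delta^2}$ cells such that, for every $f\in F$ and every $t$,
$$|p_f(t)-p_{\bar f}(t)|\le\delta/R,\qquad\text{where }\bar f=\mathbb E[f\mid\Pi].\tag{1}$$
We use the energy increment argument of Frieze and Kannan [12], starting from the trivial partition. Suppose $f$ and $t$ violate (1), and let $\Pi'$ split each cell according to $f$. The function $\Phi=\prod_if^{y_i}(X_i)$ is measurable with respect to the product partition $\Pi'^n$, so
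$$p_f(t)-p_{\bar f}(t)=\big\langle\mathbb E[W_t\mid\Pi'^n]-\mathbb E[W_t\mid\Pi^n],\ \Phi\big\rangle .$$
Since $\|\Phi\|_2\le1$, the refinement increases $\sum_t\|\mathbb E[W_t\mid\Pi^n]\|_2^2$ by at least $\delta^2/R^2$. This sum never exceeds $R$, which proves the claim.

It remains to simulate the teacher $\bar f$. Consider a cell on which $\bar f=\theta$. The labels of fresh elements from this cell are independent tosses with heads probability $q=\eta+\gamma\theta$.

Put $\zeta=\delta\gamma/(2n)$ and $C=(1-\zeta)/(1-\eta)\in[1/2,2]$. Both $q$ and $1-q$ are at most $1-\eta$. Lemma 2 therefore provides coins with heads probabilities
$$q_1=1-C(1-q)=\zeta+C\gamma\theta,\qquad q_0=1-Cq=\zeta+C\gamma(1-\theta),$$
at an expected cost of at most $19/\zeta$ labels per toss.

Now run a Bernoulli race [14]: choose $b\in\{0,1\}$ uniformly, toss coin $q_b$, output $b$ on heads, and otherwise start again. The expected number of rounds is $2/(q_0+q_1)\le4/\gamma$. The output is 1 with probability $q_1/(q_0+q_1)$, and
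$$\Big|\frac{q_1}{q_0+q_1}-\theta\Big|=\frac{\zeta|1-2\theta|}{2\zeta+C\gamma}\le\frac\delta n .$$

Answering all $n$ queries takes at most $152n^2/(\delta\gamma^2)$ labels in expectation, and we stop at $1/\delta$ times this number. Except with probability $\delta$, the pool of $A$ avoids cells of mass below $\delta/(mS)$. Each label then costs at most $mS/\delta$ unlabeled draws in expectation, and we limit the draws by Markov's inequality in the same way.

There are six sources of failure: $A$ itself, the approximation (1), the bias of the races, the light cells, and the two limits. Each contributes at most $\delta$. ∎

## 4 Negative Results

Our two constructions share a frame, similar to the cheat sheets of query complexity [15]. Let $K=2^r$ and $0<\epsilon\le1/(4K)$. The *main objects* are the $K$ strings in $\{0,1\}^r$, and they share mass $1-\epsilon$ equally. The remaining mass $\epsilon$ lies on auxiliary objects. Each target has an *address* $a\in\{0,1\}^r$, and it labels the main object $b$ by 1 exactly when $b=a$.

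A learner that knows $a$ achieves accuracy $\epsilon$. Conversely, a classifier within distance $1/(2K)$ of the target must be correct on every main object. We then say that it *names* $a$. All noise rates below are at most $1/4$, so failing to name $a$ also means excess error greater than $1/(4K)$.

Some objects are *attached* to an address $b$, and have true label 0 unless $b=a$. In particular, each main object is attached to itself. In a *blinded run*, all attached objects are given true label 0. The *list* of a blinded run consists of the addresses of the attached objects queried, together with the address named by the output, if there is one. With $N$ labels, the list has at most $N+1$ entries.

The real and blinded runs coincide until an object attached to $a$ is queried. Therefore
$$\text{the real run names }a\quad\Longrightarrow\quad a\text{ is on the list of the blinded run}.\tag{2}$$

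### 4.1 Lower Bound for Small Classes

Let $s\ge4$ and $d\ge100\log_2s$ be integers, and let $K=2^r$ be the least power of two with $K\ge16sd$. These assumptions imply $d\ge200$, $sd\le2^{d/8}$ and $r\le d$.

A target is indexed by its address $a$ and a string $z\in\{0,1\}^d$. Hence $\log_2|F|\le2d$. There are two kinds of auxiliary objects, each of total mass $\epsilon/2$.

- A *storage object* is a uniformly random pair $(b,j)\in\{0,1\}^r\times[d]$. It is attached to $b$, and its label is $z_j$ if $b=a$.
- A *table object* is a pair $(i,x)$, where $i$ is uniform in $[r]$ and $x:\{0,1\}^d\to\{0,1\}$ has independent entries of mean $1/s$. Its label is $a_i\,x(z)$.

Without noise, one positive table object proves that $a_i=1$. Under noise, a learner would like to find several tables that agree at the unknown position $z$. The next lemma shows that even a huge pool does not help with this.

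**Lemma 3.** *Let the pool have size $M\le2^{2^{d/4}}$, and let $N\le sd/(34\log_2s)$. With probability at least $15/16$, the following holds for all $t\le N$, all distinct table elements with tables $x_1,\dots,x_t$, and all $\xi\in\{0,1\}^t$ with $k\le16N/s$ ones. The fraction of strings $z$ with $(x_1(z),\dots,x_t(z))=\xi$ is at least*
$$\tfrac{15}{16}\,s^{-k}(1-1/s)^{t-k}.$$

*Proof.* Condition on which elements are table elements. For fixed elements and fixed $\xi$, the number of matching strings is binomial with mean
$$2^ds^{-k}(1-1/s)^{t-k}\ge2^ds^{-16N/s}4^{-N/s}\ge2^{d/2}.$$
By the Chernoff bound, it falls below $15/16$ of its mean with probability at most $\exp(-2^{d/2}/512)$. There are at most $(4M)^N\le\exp(2^{3d/8})$ choices of elements and pattern. Since $d\ge200$, the union bound proves the lemma. ∎

**Theorem 3.** *The class above has the following properties.*

*(a) In the realizable case, $r\lceil s\ln(2r/\delta)\rceil$ labels give an $(\epsilon,\delta)$-successful learner, and $d$ further labels identify the target. A pool of size $\mathrm{poly}(s,d,1/\epsilon,\log(1/\delta))$ suffices.*

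*(b) Consider bounded rate noise with $\alpha=1/s$. Every learner with a pool of size at most $2^{2^{d/4}}$ and $N\le sd/(34\log_2s)$ labels fails to name the address with probability greater than $1/2$, for some target and noise function.*

*(c) The same conclusion holds under uniform noise of rate $1/4$, provided that also $N\le s^2/100$.*

*Proof.* (a) For each $i$, query the first $\lceil s\ln(2r/\delta)\rceil$ table elements with index $i$, and conclude that $a_i=1$ if some label is 1. All bits are correct except with probability $\delta/2$. Then read $z$ from the storage objects attached to $a$. A pool of the stated size contains all the required elements except with probability $\delta/2$.

(b), (c) Choose $a$ and $z$ uniformly. For (b), let the noise rate be $(1-a_i)/s$ on the table objects with index $i$, and 0 elsewhere. In both parts, the noise bits are independent of $z$.

Fix $a$, the learner's seed, the noise bits, and a pool satisfying Lemma 3. The blinded run is then a decision tree that reads the bits $x(z)$ of at most $N$ distinct table elements. Compare it with an *ideal run*, in which these bits are independent with mean $1/s$.

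By Markov's inequality, the ideal run reads more than $16N/s$ ones with probability at most $1/16$. By Lemma 3, every other leaf is reached in the blinded run with at least $15/16$ of its ideal probability. So the two runs are within total variation distance $1/8$.

Now average over the noise. In the ideal run for (b), each table label is an independent bit of mean $1/s$, whatever $a$ is. The list is therefore independent of $a$.

In the ideal run for (c), such a label has mean $1/4+a_i/(2s)$. Its Kullback–Leibler divergence from a bit of mean $1/4$ is at most $4/(3s^2)$. By the chain rule and Pinsker's inequality, the list under any address is within total variation distance $\sqrt{2N/(3s^2)}<1/10$ of the list under address $0$.

A list independent of $a$ contains $a$ with probability at most $(N+1)/K\le1/16$. By (2), the learner names $a$ with probability at most $1/16+1/8+1/10+1/16<1/2$. ∎

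Take $\epsilon=1/(40K)$ and $\alpha=1/4$, so that the accuracies guaranteed in Section 3 force the learner to name $a$. Let $\delta$ be a small constant. The theorem then has three consequences.

First, the realizable learner uses $n=\tilde O(s)$ labels, while bounded rate noise requires $\tilde\Omega(nd)$. Thus Theorem 1(a) is optimal up to logarithms, and the pool in Theorem 1(b) must be doubly exponential.

Second, for $s=d$, the target can be identified exactly with $\tilde O(d)$ noise-free labels, while uniform noise requires $\Omega(d^2/\log d)$. The worst-case cost of noise for exact learners is therefore quadratic, up to logarithms.

Third, for $d=s^2$ and large $s$, the pool of Theorem 2 is smaller than $2^{2^{d/4}}$. Part (c) then shows that the exponent of $n$ in Theorem 2 is optimal. For $s=4$ and large $d$, part (b) shows that Theorem 2 fails under bounded rate noise.

Under uniform noise, however, this construction gives only a quadratic gap, because the address bits can be recovered by averaging. An exponential gap needs a different mechanism.

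### 4.2 Exponential Lower Bound for Uniform Noise

We make each address bit the parity of the labels along a path. Each step leads to a location determined by a secret hash function. A noise-free learner follows one path per bit. A noisy learner would like to check a step against another element that leads to the same location, but it cannot find one. Its exploration branches into a tree, in which correlations decay exponentially with depth.

The hash function is a sum of table entries, as in constructions of highly independent hash functions [16]. The decay of correlations is familiar from broadcasting on trees [17]. The work lies in controlling a learner that sees the whole pool and may inspect the hash function adaptively.

Fix $K=2^r\ge16$, an integer $w\ge1$, and a uniform noise rate $0<\eta\le1/4$. Put
$$L=\Big\lceil\frac{\ln K}{2\eta}\Big\rceil,\qquad\Lambda=\mathbb F_2^{2r},\qquad E=\mathbb F_2^{[w]\times[K^2]},$$
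so that $\gamma^L\le1/K$ and $|\Lambda|=K^2$. Let $e_{j,b}$ be the standard basis of $E$. A *node* is a pair $(\ell,c)$ with level $\ell\in\{0,\dots,L\}$ and $c\in\Lambda$. Fix distinct $c_1,\dots,c_r\in\Lambda$.

A target is specified by a linear map $\kappa:E\to\Lambda$ and a bit $\sigma(\ell,c)$ at every node, subject to $\sigma(L,\cdot)=0$. Its address is
$$a=(\sigma(0,c_1),\dots,\sigma(0,c_r)).$$
There are two kinds of auxiliary objects. Each kind is uniformly distributed and has total mass $\epsilon/2$.

- A *key object* is a triple $(j,b,i)\in[w]\times[K^2]\times[2r]$. Its label is the $i$th bit of $\kappa(e_{j,b})$.
- A *link object* is a triple $(\ell,c,v)$ with $\ell<L$, $c\in\Lambda$, and $v=e_{1,b_1}+\dots+e_{w,b_w}$ for some $b_1,\dots,b_w\in[K^2]$. Its label is
$$\sigma(\ell,c)+\sigma(\ell+1,\kappa(v))\pmod2 .$$

We call $v$ the *signature* of the link, $(\ell,c)$ its *tail*, and $(\ell+1,\kappa(v))$ its *head*. The tail and signature are visible in the pool, but the head is not. From now on, $N=K/8$.

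**Lemma 4.** *Let the pool have size $M\le K^{w/2}/2$. With probability at least $0.87$, its link elements have distinct nonzero signatures, and every subspace $V\subseteq E$ of dimension at most $N$ satisfies the following.*

*(i) At most $N$ of the signatures lie in $V$.*

*(ii) At most $N^2$ unordered pairs of distinct signatures have their sum in $V$.*

*Proof.* Condition on which elements are links. If $t\le K$ signatures sum to zero, then $t$ is even and, for each $j$, their indices $b_j$ can be matched into equal pairs. For one $j$, this has probability at most $t^{t/2}(K^2)^{-t/2}\le K^{-t/2}$. The $w$ blocks are independent. So the probability that some nonempty set of at most $K$ signatures sums to zero is at most
$$\sum_{t\ge2,\ t\text{ even}}\frac{(MK^{-w/2})^t}{t!}\le\cosh(1/2)-1<0.13 .$$
Otherwise, any $K$ or fewer signatures are linearly independent. They are then distinct and nonzero, and (i) holds.

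For (ii), group the signatures by their cosets modulo $V$, and choose a representative in each group. Adding any other signature to its representative gives a vector in $V$. Any $N+1$ such vectors would involve at most $2N+2\le K$ signatures. They would be linearly independent, since each contains its own non-representative. Hence there are at most $N$ non-representatives, and at most $\binom{N+1}2\le N^2$ pairs within groups. ∎

Fix such a pool and a learner that reads at most $N$ labels. Fix also its seed and the noise bits of the main and key elements. Choose $\kappa$ and the free bits of $\sigma$ uniformly and independently.

We analyze the blinded run through a teacher that discloses more than it is asked. The teacher maintains a subspace $V$, initially $\{0\}$, and handles each query as follows.

1. For a key element $(j,b,i)$, it adds $e_{j,b}$ to $V$. For a link element, it adds the signature. For a main element, it leaves $V$ unchanged.
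2. It discloses the restriction of $\kappa$ to $V$.
3. It *aborts* if two distinct signatures satisfy $v+v'\in V$ and $\kappa(v+v')=0$. It also aborts if a signature $v$ has just entered $V$ and $\kappa(v)=c'$ for some link element $(\ell',c',v')$ with $v'\in V$.
4. It discloses, in pool order, the noisy labels of all link elements whose signatures have just entered $V$.

The *history* is the sequence of these disclosures. Until an abort, it determines every answer given to the learner, and hence the learner's next query. We always have $\dim V\le N$, so at most $N$ link labels are disclosed.

Step 4 prevents the learner from exploring below the head of a link before the label of that link enters the history.

**Lemma 5.** *Conditionally on any address, the run aborts with probability at most $1/32$.*

*Proof.* Fix $\sigma$ and all noise bits. The run is then a deterministic procedure that evaluates $\kappa$ at adaptively chosen vectors. Given the history, $\kappa(z)$ is uniform on $\Lambda$ for every $z\notin V$. The history also determines the next subspace.

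Thus, when the sum of a pair of signatures first enters $V$, it triggers the first abort condition with probability $K^{-2}$. When a signature first enters $V$, it triggers the second with probability at most $NK^{-2}$. By Lemma 4, at most $N^2$ pairs and $N$ signatures ever enter. The total probability is at most $2N^2/K^2=1/32$. ∎

**Lemma 6.** *For any two addresses, the conditional distributions of the history are within total variation distance $N\gamma^L\le1/8$.*

*Proof.* View each disclosed link as an edge from its tail to its head. By step 3, the head of a newly disclosed edge is not an endpoint of any earlier edge. Every node therefore has at most one incoming edge, and every edge increases the level by one. So the edges form a forest, and each tree contains at most one node of level 0.

Put $\psi(0)=1-\eta$ and $\psi(1)=\eta$. Each edge $e$ has exactly one observed label $y_e$. This is where nonrepeatability is used. Given $\sigma$, the probability of a history equals a factor independent of $\sigma$, which accounts for the values of $\kappa$, times
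$$\prod_e\psi\big(y_e+\sigma(\operatorname{tail}e)+\sigma(\operatorname{head}e)\big),\tag{3}$$
with sums taken modulo 2. Given the history and the address, the distribution of the remaining free bits of $\sigma$ is therefore proportional to (3). In particular, the same histories are possible under all addresses.

Given the history, the next disclosure about $\kappa$ has the same distribution under all addresses. We claim that the probability that the next disclosed label equals 1 varies by at most $\gamma^L$ with the address.

Suppose first that the new edge has its head at a level below $L$. The bit at that head is free and does not occur in (3). The new label is then a fair coin under every address.

Suppose next that the head is at level $L$. The label is then a noisy copy of the bit at the tail. If the tail's tree contains no node $(0,c_i)$, the distribution of this bit does not depend on the address.

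Otherwise, there is a unique path $z_0=(0,c_i),z_1,\dots,z_{L-1}$ to the tail. Under (3), the bits along this path form a Markov chain started at $a_i$. Let $y$ be the label of the edge from $z_j$ to $z_{j+1}$. Summing over the bits at the descendants of $z_{j+1}$ gives positive numbers $g(0),g(1)$, independent of the address, such that
$$\mathbb P\big(\sigma(z_{j+1})=b\mid\sigma(z_j)\big)\ \propto\ \psi\big(y+\sigma(z_j)+b\big)\,g(b).$$
With $t=g(1)/g(0)$, the two transition probabilities into state 1 differ by
$$\frac{(1-\eta)t}{(1-\eta)t+\eta}-\frac{\eta t}{\eta t+1-\eta}=\frac{\gamma t}{t+\eta(1-\eta)(t-1)^2}\le\gamma .$$
This holds whatever the learner has observed elsewhere in the tree. In a two-state chain, these differences multiply along the path. So changing the address changes the distribution of the tail's bit by at most $\gamma^{L-1}$. The noise in the new label contributes another factor $\gamma$, which proves the claim.

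Now couple the two runs one disclosure at a time. They can first separate only at one of the at most $N$ disclosed labels, and each label separates them with probability at most $\gamma^L$. ∎

We can now prove the main result.

**Theorem 4.** *Let $K=2^r\ge16$, $0<\epsilon\le1/(4K)$ and $0<\eta\le1/4$, and let $w\ge1$ be an integer. The finite class and distribution above have the following properties.*

*(a) In the realizable case there is an $(\epsilon,\delta)$-successful learner with*
$$n=rL(2rw+1)=O(wr^3/\eta)$$
*labels and a pool of size $O(\epsilon^{-1}G\log(G/\delta))$, where $G=(2rw+L)K^2$.*

*(b) Under uniform noise of rate $\eta$, the same guarantee is achieved with $O(n\log(n/\delta))$ repeatable queries and a pool of the same order. It is also achieved by a passive learner with $O(K\log(K/\delta))$ examples.*

*(c) Under uniform noise of rate $\eta$ with nonrepeatable queries, consider any learner with at most $K/8$ labels and a pool of size at most $K^{w/2}/2$. For some target $f$, with probability greater than $1/2$, its output $h$ has $\operatorname{dist}(h,f)>1/(2K)$ and excess error greater than $1/(4K)$.*

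*Proof.* (a) We need the pool to contain every key object, and a link with tail $(\ell,c)$ for every node with $\ell<L$. These are $G$ requirements, and a single draw meets each with probability at least $\epsilon/(2G)$. The stated pool meets all of them with probability at least $1-\delta$.

To find $a_i$, start at $(0,c_i)$. At the current node, query a link with that tail. Then query the $2rw$ key objects that determine its head, and move there. After $L$ steps, the link labels sum to $\sigma(0,c_i)+0=a_i$. Doing this for all $i$ takes at most $n$ labels.

(b) With repeatable queries, replace each query in (a) by a majority vote, as in [1]. The passive learner takes a majority vote at each main object. Each has mass at least $1/(2K)$, so Chernoff bounds and a union bound give the stated sample size.

(c) Fix a pool satisfying Lemma 4, and choose the target at random as above. Define the list of an aborted run to be empty. The list is then a function of the history.

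Suppose the history were drawn under a fixed address, independently of the uniformly random $a$. Its list would contain $a$ with probability at most $(N+1)/K\le3/16$. By Lemma 6, the actual probability is at most $3/16+1/8$.

Adding the probabilities of an abort and of an exceptional pool, and using (2), we find that the real run names $a$ with probability at most
$$\frac3{16}+\frac18+\frac1{32}+0.13<\frac12 .$$
This is an average over targets, so the bound holds for some target. ∎

Given $\epsilon\le1/64$, let $K$ be the largest power of two not exceeding $1/(4\epsilon)$, and take $\eta=1/4$ and $w=r$. The noise-free learner uses $O(\log^4(1/\epsilon))$ labels and $\tilde O(\epsilon^{-3})$ unlabeled examples. Without repetition, a successful learner needs more than $1/(64\epsilon)$ noisy labels or more than $2^{r^2/2-1}$ unlabeled examples. This is the separation stated in the abstract.

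A larger $w$ forces a much larger pool. With $w=\lceil\epsilon^{-0.01}\rceil$, the noise-free learner uses $\tilde O(\epsilon^{-0.01})$ labels and a polynomial pool. The lower bound of $\Omega(1/\epsilon)$ noisy labels then holds up to pools of size $\exp(\Omega(\epsilon^{-0.01}))$.

For fixed $\eta$ and $\epsilon=\Theta(1/K)$, the pool bound $K^{\Omega(w)}$ is of the right form for this class. There are only $LK^{2w+2}$ link objects. A pool of size $K^{O(w)}$ therefore contains many copies of every object, and these copies can replace repeated queries.

Finally, the dependence of the class on $\epsilon$ cannot be removed altogether. Suppose a single class and distribution admit polylogarithmic label complexity with a polynomial pool at *every* accuracy in the realizable case. Lemma 1, applied at accuracy $\tau/2$, then makes $D$ polylogarithmic. By Theorem 1(a), the exponential savings survive any constant noise bound.

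## 5 Conclusions

Repeated queries are essential to the noise-cancelling transformation of [1]. Without them, uniform class noise can raise the label complexity from polylogarithmic to nearly that of passive learning, for every polynomial pool size. For a known marginal and a class of VC dimension $d$, the worst-case loss under a constant noise bound is a factor $d$, up to logarithms. Only a doubly exponential pool removes it in general.

Our lower bounds concern specially constructed classes under fixed distributions. They do not settle the corresponding questions for linear separators or for the distribution-free minimax rates of [4].

One quantitative gap also remains. Suppose we want to replace $n$ noise-free labels by $\mathrm{poly}(n,\log m)$ uniformly noisy ones, for every class. Theorem 4 with $w=\lceil2^{\sqrt r}\rceil$ shows that a pool of size $2^{n^{1-o(1)}}$ can be necessary. Theorem 2 shows that a pool of size $2^{(4m)^{O(n)}}$ is sufficient. We do not know whether a singly exponential pool always suffices.
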